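# A Short Proof, with Corrected Hypotheses, of Asymptotic Normality for Clustering-Then-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the background intensity estimator in the clustering-then-estimation (CTE) method of Zhang et al. (2024) is consistent and asymptotically normal when the immigrants are correctly identified. Their Theorem 1 is false as printed, so we prove a corrected statement. For a convex parameter set of dimension $p\le 3$, we add only that the true parameter is interior and identifiable. For $p\ge4$, we also require a bounded score moment of some order greater than $p$. Counterexamples show that none of these three conditions can be dropped and that order $p$ is not enough. The proof applies Hölder's and Morrey's inequalities to one weighted power of the likelihood ratio. This gives the convergence rate and the required uniformity together, without chaining or weak convergence of random fields.

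**Keywords:** spatio-temporal point process • maximum likelihood estimation • asymptotic normality • Morrey's inequality

## 1. Introduction

The points of a self-exciting process can be divided into immigrants and their descendants (Hawkes and Oakes 1974). The CTE method recovers this division by clustering and then fits the background intensity to the immigrants. Its main theoretical result, Theorem 1 of Zhang et al. (2024), asserts consistency and asymptotic normality when the immigrants are recovered correctly. The immigrants form a Poisson process, so this is a statement about the global maximizer of an inhomogeneous Poisson likelihood.

### 1.1. Existing Approaches and Challenges

The hypotheses of that theorem control the likelihood at one parameter value at a time, whereas a maximizer depends on all values at once. Textbook proofs bridge this gap by assuming that the derivatives have an integrable envelope over the parameter. No such envelope is assumed here.

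The established alternative is the theory of Ibragimov and Has'minskii (1981). It starts from a local expansion, a moment bound on increments, and a decay estimate. It then requires a chaining bound, a tail theorem obtained by summing over shells, and weak convergence in a space of continuous functions.

### 1.2. Contribution

1. We replace those three general results with one estimate, Lemma 3, which we prove in full. Beyond basic Poisson formulas, the only probabilistic result we quote is Rosenthal's moment inequality. For $p\le3$, even this reduces to the formula for a fourth moment.
2. We obtain both conclusions of the original theorem, and convergence of second moments, for an interior, identifiable parameter in a convex set. An extra moment condition is needed only when $p\ge4$. Without convexity or identifiability, we obtain both conclusions for a local maximizer.
3. We show that the printed statement cannot be proved. In every dimension $p\ge4$, it fails even for an interior, identifiable parameter in a cube.

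## 2. Literature Review

The closest earlier results are those of Rathbun and Cressie (1994) and Kutoyants (1998) for spatial Poisson processes, in the tradition of Ibragimov and Has'minskii (1981). From that theory we take the use of a root of the likelihood ratio, the decay of the Hellinger affinity, and a moment order exceeding the dimension. Rathbun (1996) treats general spatio-temporal point processes. Sweeting (1980) treats local maximizers under a continuity condition on the observed information.

Sobolev inequalities are a known tool for likelihood fields. In the simplified theory of Yoshida (2021, remark 2.2), they serve to verify the hypotheses of a separate large deviation theorem. Our simplification is to apply one directly to a weighted likelihood ratio on the whole parameter set, so that no such theorem is needed.

The square-root expansion in Lemma 2 is Le Cam's (1970), and the final quadratic comparison is standard; see van der Vaart (1998, theorems 7.2 and 5.23). Our averaging argument is the usual proof of Morrey's inequality (Evans 2010, section 5.6). Example 3 combines the classical idea of inconsistency through likelihood spikes (Bahadur 1958) with the failure of the critical Sobolev embedding. We have not consulted the online supplement of Zhang et al. (2024), and we use none of their results.

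## 3. Model Description and Problem Statement

### 3.1. Background Process

Let $\mathcal S\subset\mathbb R^d$ be a Borel set, and let $\Theta\subset\mathbb R^p$ be compact. The immigrants form a Poisson process $N$ with intensity $\mu_*=\mu_{\theta^*}$, where $\mu_\theta(s,t)=\mu(s,t;\theta)$ and $\theta^*\in\Theta$. As in the original theorem, they are assumed to be correctly identified.

Integrals are over $\mathcal S\times[0,T]$ and with respect to Lebesgue measure unless indicated otherwise. Dots denote derivatives in $\theta$. The estimator is any measurable choice of

$$
\hat\theta_T\in\arg\max_{\theta\in\Theta}\ell_T(\theta),\qquad \ell_T(\theta)=\int\log\mu_\theta\,dN-\int\mu_\theta. \tag{1}
$$

For a Poisson process with finite intensity measure $\nu$, the integral $\int b\,dN$ has mean $\int b\,d\nu$ and variance $\int b^2d\nu$. If $e^b$ is $\nu$-integrable, with $b$ real or complex, then

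$$
\mathbb E\exp\int b\,dN=\exp\int(e^b-1)\,d\nu. \tag{2}
$$

Moreover, $e^{\ell_T(\theta)-\ell_T(\theta^*)}$ is the density of the law under $\theta$ with respect to the law under $\theta^*$ (Daley and Vere-Jones 2003). For $q\ge2$, Rosenthal's inequality states that

$$
\mathbb E\Big|\int b\,d(N-\nu)\Big|^q\le C_q\Big\{\Big(\int b^2d\nu\Big)^{q/2}+\int|b|^qd\nu\Big\}; \tag{3}
$$

see Dirksen (2014, theorem 1.1, scalar case). For $q=4$, the left side equals $3(\int b^2d\nu)^2+\int b^4d\nu$.

### 3.2. Problem Definition

Put $\Delta_\theta=\dot\mu_\theta\dot\mu_\theta^\top/\mu_\theta$ and $I_T(\theta)=T^{-1}\int\Delta_\theta$. In matrix notation, the hypotheses of Zhang et al. (2024) are as follows.

**Assumption 1.**

1. *The intensity $\mu_\theta$ is positive and twice continuously differentiable in $\theta$, and $\int\mu_\theta<\infty$ for every $T$.*
2. *We have*
$$\sup_{\theta\in\Theta}\sup_t\int_{\mathcal S}\Big(\frac{|\ddot\mu_\theta|^2}{\mu_\theta}+\frac{|\dot\mu_\theta|^4}{\mu_\theta^3}\Big)ds<\infty.$$
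3. *The matrices $I_T(\theta)$ converge uniformly on $\Theta$, and $\Sigma=\lim_T I_T(\theta^*)$ is positive definite. For each $c>0$, $T^{-1}\int|\Delta_\theta-\Delta_{\theta'}|\to0$ uniformly over $|\theta-\theta'|\le c/\sqrt T$.*

Their theorem asserts that, under Assumption 1 alone,

$$
\hat\theta_T\xrightarrow{P}\theta^*\qquad\text{and}\qquad\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{D}\mathcal N(0,\Sigma^{-1}). \tag{4}
$$

## 4. Methodology

We state the corrected theorem in Section 4.1 and prove it in Section 4.2.

### 4.1. Asymptotic Statistical Results

Write $f_\theta=\sqrt{\mu_\theta}$, $f_*=f_{\theta^*}$, and $\|h\|_T^2=T^{-1}\int|h|^2$.

**Assumption 2.**

1. *The point $\theta^*$ is interior to $\Theta$.*
2. *For each $\theta\ne\theta^*$ in $\Theta$, $\liminf_{T}\|f_\theta-f_*\|_T>0$.*
3. *If $p\ge4$, then for some $q>p$,*
$$\sup_{\theta\in\Theta}\sup_t\int_{\mathcal S}\frac{|\dot\mu_\theta|^q}{\mu_\theta^{q-1}}\,ds<\infty. \tag{5}$$

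If $p\le3$, we set $q=4$, and (5) is already part of Assumption 1. Thus (5) always holds with $q>p$ and $q\ge4$.

The two models given by Zhang et al. (2024) are $a e^{-(x-x_c)^2-(y-y_c)^2}$, with $p=3$, and a constant plus a known sinusoid, with $p=1$. Both are identifiable, so they satisfy Assumption 2 whenever $\theta^*$ is interior.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Theta$ is convex. Then every estimator (1) satisfies (4). In addition, $T\,\mathbb E[(\hat\theta_T-\theta^*)(\hat\theta_T-\theta^*)^\top]\to\Sigma^{-1}$.*

**Corollary 1.** *Let $\Theta$ be any compact set. Suppose that Assumption 1 and conditions 1 and 3 of Assumption 2 hold. Then the maximizers of $\ell_T$ over a sufficiently small fixed closed ball centered at $\theta^*$ satisfy (4). The estimator (1) satisfies (4) if and only if it is consistent.*

From condition 3 of Assumption 1, the proofs of these two results use only $I_T(\theta^*)\to\Sigma$ and the positive definiteness of $\Sigma$.

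### 4.2. Proof of the Results

Throughout, $T$ is sufficiently large, and the positive constants $c,C$ do not depend on $T$ or $\theta$. Let $\nu$ be the measure with density $\mu_*$, and let $M=N-\nu$. For $u\in U_T=\sqrt T(\Theta-\theta^*)$, define

$$
\theta_u=\theta^*+u/\sqrt T,\qquad R(u)=e^{\ell_T(\theta_u)-\ell_T(\theta^*)},
$$

$$
Z_T=T^{-1/2}\int\frac{\dot\mu_*}{\mu_*}\,dM,\qquad Q(u)=u^\top Z_T-\tfrac12u^\top\Sigma u,\qquad \rho(u)=\log R(u)-Q(u).
$$

#### 4.2.1. The Square Root of the Intensity

**Lemma 1.** *For $\theta,\theta'\in\Theta$, we have $\|\dot f_\theta\|_T\le C$ and*

$$
\|f_{\theta'}-f_\theta-(\theta'-\theta)^\top\dot f_\theta\|_T\le C|\theta'-\theta|^2, \tag{6}
$$

$$
\|f_\theta-f_*\|_T\ge c|\theta-\theta^*|. \tag{7}
$$

*Moreover, $\ell_T$ is continuously differentiable, with gradient $\int(\dot\mu_\theta/\mu_\theta)\,dN-\int\dot\mu_\theta$.*

**Proof.** Since $\ddot f=\ddot\mu/(2\mu^{1/2})-\dot\mu\dot\mu^\top/(4\mu^{3/2})$, Assumption 1 gives $\|\ddot f_\theta\|_T\le C$. Taylor's formula and Minkowski's integral inequality yield (6) and $\|\dot f_{\theta'}-\dot f_\theta\|_T\le C|\theta'-\theta|$. Because $4\|\dot f_*\|_T^2=\operatorname{tr}I_T(\theta^*)$ is bounded, so is $\|\dot f_\theta\|_T$.

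Hence $\theta\mapsto f_\theta$ is continuously differentiable into $L^2$ and is Lipschitz in $\|\cdot\|_T$, uniformly in $T$. In particular, $\int\mu_\theta=T\|f_\theta\|_T^2$ has the continuous gradient $\int\dot\mu_\theta$. The other term of $\ell_T$ is a finite sum.

With $h=\theta-\theta^*$, (6) gives

$$
\|f_\theta-f_*\|_T\ge\tfrac12\big(h^\top I_T(\theta^*)h\big)^{1/2}-C|h|^2.
$$

This proves (7) on a small fixed ball, without using identifiability. For each $\theta$ outside the open ball, identifiability and the Lipschitz bound keep $\|f_\cdot-f_*\|_T$ away from zero on a neighborhood of $\theta$. A finite cover completes the proof. ∎

#### 4.2.2. Expansion at a Fixed Point

**Lemma 2.** *We have $Z_T\xrightarrow{D}\mathcal N(0,\Sigma)$, and $\rho(u)\xrightarrow{P}0$ for each fixed $u\in\mathbb R^p$.*

**Proof.** Put $g=f_{\theta_u}/f_*-1$, $b=u^\top\dot\mu_*/(2\sqrt T\mu_*)$, and $\kappa=u^\top\Sigma u/4$. Then $u^\top Z_T=2\int b\,dM$. By (6) and Assumption 1,

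$$
\int(g-b)^2d\nu\to0,\qquad\int b^2d\nu\to\kappa,\qquad\int b^4d\nu\to0. \tag{8}
$$

Cauchy–Schwarz gives $\int|b|^3d\nu\to0$. Thus, by (2),

$$
\mathbb Ee^{iu^\top Z_T}=\exp\int(e^{2ib}-1-2ib)\,d\nu\to e^{-2\kappa},
$$

which proves the first claim.

By (8) and the mean and variance formulas, $\int(g-b)\,dM$, $\int(g-b)^2dN$, and $\int b^4dN$ tend to zero in probability, while $\int b^2dN\xrightarrow{P}\kappa$. Consequently $\int g^2dN\xrightarrow{P}\kappa$, and the maximum of $|g|$ over the observed points is $o_P(1)$. Now

$$
\log R(u)=2\int g\,dM-\int g^2d\nu-\int g^2dN+\int\{2\log(1+g)-2g+g^2\}\,dN.
$$

The last integrand is at most $2|g|^3$ in absolute value when $|g|\le1/2$, so the last integral is $o_P(1)$. The other terms sum to $u^\top Z_T-2\kappa+o_P(1)=Q(u)+o_P(1)$. ∎

#### 4.2.3. One Uniform Estimate

Fix $r\in(p,q)$, and set

$$
\alpha=\frac1{2r}+\frac1{2q},\qquad F(u)=(1+|u|^2)R(u)^\alpha.
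$$

**Lemma 3.** *There are random variables $H_T$ with $\mathbb EH_T^r\le C$ such that, for all $u,u'\in U_T$ with $|u-u'|\le1$,*

$$
F(u)\le H_T,\qquad|F(u)-F(u')|\le H_T|u-u'|^{1-p/r}.
$$

**Proof.** Let $D(u)=\nabla\log R(u)$. Under $\theta_u$, this is $T^{-1/2}$ times the compensated Poisson integral of $\dot\mu_{\theta_u}/\mu_{\theta_u}$. A change of measure, followed by (3), (5), and $\|\dot f_\theta\|_T\le C$, gives

$$
\mathbb E\big[R(u)(1+|D(u)|)^q\big]=\mathbb E_{\theta_u}(1+|D(u)|)^q\le C.
$$

By (2) and (7),

$$
\mathbb E\sqrt{R(u)}=\exp\big(-\tfrac T2\|f_{\theta_u}-f_*\|_T^2\big)\le e^{-c|u|^2}.
$$

Since $\alpha r=\frac rq+\frac12(1-\frac rq)$, Hölder's inequality combines these bounds into

$$
\mathbb E\big[R(u)^{\alpha r}(1+|D(u)|)^r\big]\le Ce^{-c|u|^2}.
$$

Both $F$ and $|\nabla F|$ are at most $(1+|u|^2)R^\alpha(1+|D|)$. Therefore $W=\|F\|_{L^r(U_T)}+\|\nabla F\|_{L^r(U_T)}$ satisfies

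$$
\mathbb EW^r\le C\int_{\mathbb R^p}(1+|u|^2)^re^{-c|u|^2}du\le C.
$$

It remains to prove Morrey's inequality with a constant independent of $T$. For $u\in U_T$ and $0<\delta\le1$, let $A=\{w\in U_T:|w-u|\le\delta\}$. By convexity, $A$ contains the copy of $U_T$ shrunk toward $u$ by the factor $\delta/\operatorname{diam}U_T$. Hence

$$
\operatorname{vol}A\ge\delta^p\operatorname{vol}\Theta/(\operatorname{diam}\Theta)^p.
$$

Let $\bar F$ be the average of $F$ over $A$, and take $u'\in A$. Integrate $\nabla F$ along the segments from $u'$ to the points of $A$. At fraction $\tau$ of their length, these segments fill a subset of $U_T$ of volume $\tau^p\operatorname{vol}A$. Hölder's inequality on that subset gives

$$
|F(u')-\bar F|\le2\delta\int_0^1(\tau^p\operatorname{vol}A)^{-1/r}\,W\,d\tau\le C\delta^{1-p/r}W, \tag{9}
$$

where the integral converges because $r>p$.

Taking $\delta=1$ and using $\bar F\le(\operatorname{vol}A)^{-1/r}W$, we get $F(u)\le CW$. Taking $\delta=|u-u'|$ and applying (9) at both $u$ and $u'$ gives the second bound. Set $H_T=CW$. ∎

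#### 4.2.4. Locating the Maximizer

**Proof of Theorem 1.** Let $\hat u=\sqrt T(\hat\theta_T-\theta^*)$. Since $R(\hat u)\ge R(0)=1$,

$$
1+|\hat u|^2\le F(\hat u)\le H_T. \tag{10}
$$

Thus $\hat u=O_P(1)$, and $\hat\theta_T$ is consistent.

Fix a ball $\{|u|\le L\}$, which lies in $U_T$ for large $T$. On this ball,

$$
e^{\alpha\rho(u)}=F(u)\cdot(1+|u|^2)^{-1}e^{-\alpha Q(u)}.
$$

The factor multiplying $F$ has supremum and Lipschitz constant $O_P(1)$, because $Z_T=O_P(1)$. By Lemma 3, $e^{\alpha\rho}$ is therefore Hölder continuous with exponent $1-p/r$ and constant $O_P(1)$. By Lemma 2, it tends to one in probability at each point of a finite $\delta$-net. Letting $T\to\infty$ and then $\delta\to0$ gives

$$
\sup_{|u|\le L}|\rho(u)|\xrightarrow{P}0. \tag{11}
$$

The maximizer of $Q$ is $\tilde u=\Sigma^{-1}Z_T=O_P(1)$, which lies in $U_T$ with probability tending to one. On that event $R(\hat u)\ge R(\tilde u)$, so

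$$
\tfrac12(\hat u-\tilde u)^\top\Sigma(\hat u-\tilde u)=Q(\tilde u)-Q(\hat u)\le\rho(\hat u)-\rho(\tilde u).
$$

The right side is $o_P(1)$ by (11) and the tightness of $\hat u$ and $\tilde u$. Hence $\hat u=\Sigma^{-1}Z_T+o_P(1)$, and Lemma 2 gives (4). Finally, (10) bounds $\mathbb E|\hat u|^{2r}$, so $|\hat u|^2$ is uniformly integrable and the second moments converge. ∎

**Proof of Corollary 1.** The proof of Lemma 1 gives (7) on a small ball $B\subset\Theta$ without identifiability. Thus Theorem 1 applies with $B$ in place of $\Theta$. A consistent estimator (1) lies in $B$ with probability tending to one, and on that event it maximizes $\ell_T$ over $B$. It therefore satisfies (4). The converse is immediate. ∎

**Remark 1.** Theorem 1 also holds when $\Theta$ is a finite union of compact convex sets with nonempty interiors. Include a ball centered at $\theta^*$ among the pieces. Condition 3 of Assumption 1 bounds $\|\dot f_\theta\|_T$ at one point of each piece, so Lemmas 1 and 3 hold piece by piece. The bound (10) follows by taking a maximum over the pieces, and (11) uses only the ball.

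## 5. Counterexamples

Each example has a convex $\Theta$, satisfies all of Assumption 1, and violates exactly one condition of Assumption 2.

### 5.1. Boundary Points and Identifiability

**Example 1.** Let $\mathcal S=[0,1]$, $\mu_\theta=\theta$, $\Theta=[1,2]$, and $\theta^*=1$. Then $\hat\theta_T\ge\theta^*$, so the limit law cannot be $\mathcal N(0,1)$.

**Example 2.** Let $\mathcal S=[0,2\pi]$, $\mu_\theta=2+\cos(s-\theta)$, and $\Theta=[-1,7]$. The information is a positive constant. The interior points $0$ and $2\pi$ give the same law, so no estimator is consistent at both.

### 5.2. Four or More Parameters

**Example 3.** Let $p\ge4$, $\Theta=[1,3]^p$, and $\theta^*=(2,\dots,2)$. We construct an identifiable model that satisfies Assumption 1, and (5) with $q=p$. In this model, the maximizer of $\ell_T$ over any fixed compact neighborhood of $\theta^*$ in $\Theta$ is inconsistent.

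*Construction.* Choose a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$. Put

$$
m_n=2^{(n!)^2},\qquad\phi_n(x)=m_n^{-1/2}\sum_{j=n}^{n+m_n-1}\chi(2^jx).
$$

Then $0\le\phi_n\le\phi_n(0)=\sqrt{m_n}$, the function $\phi_n$ vanishes for $|x|\ge2^{-n}$, and $\|\phi_n\|_{L^2}\to0$. The derivatives of the summands are supported on annuli with disjoint interiors. For $2\le k\le p$, scaling gives

$$
\int_{\mathbb R^p}|\nabla^2\phi_n|^2=\frac C{m_n}\sum_j2^{j(4-p)}\le C,\qquad\int_{\mathbb R^p}|\nabla\phi_n|^k=\frac{C_k}{m_n^{k/2}}\sum_j2^{j(k-p)}\le C_k. \tag{12}
$$

For $k=2$, the last integral tends to zero.

Let $\mathcal S\subset\mathbb R^p$ be the disjoint union of $\Theta$ and $p$ unit cubes. On the $i$th cube, set $\mu_\theta=\theta_i$. For $s\in\Theta$ and $t\in(n-1,n]$, set

$$
\mu_\theta(s,t)=\{1+\phi_n(s-\theta)\}^2.
$$

*Verification of the assumptions.* The intensity is positive and smooth in $\theta$, and $\int_{\mathcal S}\mu_\theta\,ds\le C$. For $s\in\Theta$ and $k\ge2$,

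$$
\frac{|\dot\mu|^k}{\mu^{k-1}}\le2^k|\nabla\phi_n|^k,\qquad\frac{|\ddot\mu|}{\sqrt\mu}\le2|\nabla^2\phi_n|+2|\nabla\phi_n|^2.
$$

Thus (12) gives condition 2 of Assumption 1, and (5) with $q=p$. The contribution of $s\in\Theta$ to $T^{-1}\int|\Delta_\theta|$ tends to zero uniformly in $\theta$. The unit cubes contribute the information $\operatorname{diag}(1/\theta_i)$, so both parts of condition 3 hold. They also make $\theta^*$ identifiable.

*Inconsistency.* Take $T=n$. There are $O_P(n)$ points, and $\int\mu_\theta=O(n)$. Each point in a unit cube contributes $O(1)$ to $\ell_n$, and each point observed by time $n-1$ contributes $O(\log m_{n-1})$. Since $\log m_n=n^2\log m_{n-1}$, we have, uniformly in $\theta$,

$$
\ell_n(\theta)=\sum_{i:\ s_i\in\Theta,\ t_i\in(n-1,n]}2\log\{1+\phi_n(s_i-\theta)\}+o_P(\log m_n). \tag{13}
$$

Let $K\subset\Theta$ be a compact neighborhood of $\theta^*$ that contains the ball of radius $3\epsilon$ around $\theta^*$. The locations in this sum form a Poisson process whose intensity tends to one in $L^1(\Theta)$. With probability bounded away from zero, at least one of them lies in $K$ and none lies within $2\epsilon$ of $\theta^*$.

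On this event, for large $n$, the sum in (13) vanishes whenever $|\theta-\theta^*|\le\epsilon$. At an observed location $\theta=s_i\in K$, it is at least $\log m_n$. Every maximizer over $K$ therefore satisfies

$$
\liminf_n\mathbb P(|\hat\theta_n-\theta^*|>\epsilon)>0. \qquad ∎
$$

## 6. Conclusion

For correctly identified immigrants and an interior, identifiable parameter in a convex set, Assumption 1 guarantees consistency and asymptotic normality of the CTE background estimator exactly when $p\le3$. In higher dimensions, a score moment of order greater than $p$ restores both conclusions. One weighted Morrey estimate supplies all the uniformity that the proof needs.

We have not treated misclassified immigrants or the triggering parameters. We also leave open whether, for $p\ge4$ and without (5), some stationary point of the likelihood other than the estimator (1) must be asymptotically normal.

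## References

Bahadur RR (1958) Examples of inconsistency of maximum likelihood estimates. *Sankhyā* 20:207–210.

Daley DJ, Vere-Jones D (2003) *An Introduction to the Theory of Point Processes*, vol. I, 2nd ed. (Springer, New York).

Dirksen S (2014) Itô isomorphisms for $L^p$-valued Poisson stochastic integrals. *Ann. Probab.* 42(6):2595–2643.

Evans LC (2010) *Partial Differential Equations*, 2nd ed. (American Mathematical Society, Providence, RI).

Hawkes AG, Oakes D (1974) A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11(3):493–503.

Ibragimov IA, Has'minskii RZ (1981) *Statistical Estimation: Asymptotic Theory* (Springer, New York).

Kutoyants YA (1998) *Statistical Inference for Spatial Poisson Processes* (Springer, New York).

Le Cam L (1970) On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* 41(3):802–828.

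Rathbun SL (1996) Asymptotic properties of the maximum likelihood estimator for spatio-temporal point processes. *J. Statist. Plann. Inference* 51(1):55–74.

Rathbun SL, Cressie N (1994) Asymptotic properties of estimators for the parameters of spatial inhomogeneous Poisson point processes. *Adv. Appl. Probab.* 26(1):122–154.

Sweeting TJ (1980) Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.* 8(6):1375–1381.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press, Cambridge, UK).

Yoshida N (2021) Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. Preprint, arXiv:2102.12460.

Zhang H, Zhan D, Anderson J, Righter R, Zheng Z (2024) Clustering then estimation of spatio-temporal self-exciting processes. *INFORMS J. Comput.*, https://doi.org/10.1287/ijoc.2022.0351.
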